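\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Jh}{J_{\rm hom}}
\newcommand{\Vh}{V_{\rm hom}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Optimal \textit{Wolbachia} releases in a heterogeneous environment:\\ the limit of vanishing mosquito mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal release of a limited stock of \textit{Wolbachia}-infected mosquitoes in a habitat with a smooth, space-dependent carrying capacity, when the diffusion coefficient tends to zero and the time horizon $T$ is fixed. Almeida, Bellver-Arnau, Peltier and Vauchelet analysed the problem without diffusion and left open whether it is the limit of the diffusive one. We identify the limit for every $T$ and in every dimension: it is a convex problem whose integrand is given by a cell formula. Under an explicit hypothesis on the biological parameters, we prove that the optimal releases converge strongly to the diffusion-free optimum for all $T$ up to an explicit time $T_*$. For the parameter values of those authors, $T_*$ equals the threshold $T_0$ below which their optimum is explicit. Under the same hypothesis, if the infection does not change mortality, then $T_*<T_0$ and convergence fails, for suitable data, immediately after $T_*$. Finally, suppose that infection fronts advance and that the constraints allow the invasion threshold to be crossed locally but not everywhere. Then for long horizons convergence fails even weakly: as $T\to\infty$ the limit cost tends to zero, while the diffusion-free cost does not.
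\end{abstract}

\section{Introduction}

The bacterium \textit{Wolbachia} lowers the ability of \textit{Aedes} mosquitoes to transmit dengue \cite{Walker}. It is inherited maternally, and it makes matings between infected males and wild females largely infertile. Infected mosquitoes can therefore take over a population once their proportion exceeds a threshold, as field releases have confirmed \cite{Hoffmann}. Since rearing them is expensive, one wants to know how best to use a given stock.

The timing of releases was optimized in \cite{APSV}, and in a seasonal environment in \cite{NNV}. Their spatial distribution in a homogeneous habitat was studied in \cite{DHPV}, and related problems on optimal initial data in \cite{NT,MNT}. Almeida, Bellver-Arnau, Peltier and Vauchelet \cite{ABPV} then allowed the carrying capacity $K$ to depend on position. They set the diffusion coefficient $D$ to zero and, under a hypothesis on the parameters, described the optimal release. Their description is explicit for horizons below a time $T_0$.

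Real mosquitoes move. As stressed in \cite[Section 5]{ABPV}, the relevance of that analysis depends on the convergence of the optimal releases as $D\to0$. Simulations there suggest convergence in some scenarios, and the question is left open. It is the subject of this paper. Let $p(t,x)$ be the proportion of infected mosquitoes after a single release $u(x)$ at time $0$; its equation is recalled in Section \ref{sec:model}. For $D\ge0$ we consider
\begin{equation}\label{PD}\tag{$\mathcal P_D$}
\boxed{\ V_D=\inf_{u\in\U}J_D(u),\qquad J_D(u)=\int_\Omega K(x)^2(1-p(T,x))^2\,dx,\ }
\end{equation}
where, for given $C,M>0$,
\[
\U=\Big\{u\in L^\infty(\Omega):\ 0\le u\le M,\ \int_\Omega u\le C\Big\}.
\]
For a fixed release, $J_D(u)\to J_0(u)$. Optimal releases, however, may oscillate at the scale $\sqrt D$, at which diffusion is never negligible. For positive $K$ of class $C^2$ we obtain the following results.

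\begin{itemize}
\item For every $T$, the values $V_D$ converge to the value of a convex homogenized problem, and weak limits of optimal releases solve that problem (Theorem \ref{th:limit}). The same holds for releases distributed in time and for the two-population model (Corollary \ref{cor:full}). For a single release and large $M$, the limit release increases with $K$ (Theorem \ref{th:structure}).
\item Under the explicit hypothesis \eqref{W} on the parameters, the homogenized problem is $(\mathcal P_0)$, and the optimal releases converge strongly, for all $T$ up to an explicit time $T_*\le T_0$ (Theorem \ref{th:short}). For the parameters of \cite{ABPV}, $T_*=T_0$.
\item Whenever $T_*<T<T_0$, there are data for which $\lim_{D\to0}V_D<V_0$ (Theorem \ref{th:turing}). This interval is nonempty if \eqref{W} holds and the two death rates are equal. In that case the bound $T_*$ is sharp.
\item If infection fronts advance, and the constraints allow the threshold to be crossed locally but not everywhere, then for large $T$ no weak limit of optimal releases solves $(\mathcal P_0)$ (Theorem \ref{th:long}).
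\end{itemize}

Several earlier works point towards a failure of convergence. Fragmenting an initial datum can favour a bistable invasion \cite{GRH,ADHR}. Turelli and Barton \cite{TB} analysed the use of separate release areas joined later by spreading waves. In \cite[Proposition 3.2]{DHPV}, uniform releases are shown not to be optimal for suitable stocks, large domains and long horizons; Theorem \ref{th:long} also rests on local invasion. For the stationary logistic equation, optimal resources fragment at small diffusivity \cite{MR,MNP,Nadin}. To our knowledge, neither the limit of \eqref{PD} nor a range in which it equals $(\mathcal P_0)$ was known.

The cell formula, an infimum over all periods, and its proof by localization follow the pattern of nonconvex homogenization \cite{Muller}. The main new ingredient is a Jensen-type inequality for the bistable flow, valid for data of any amplitude up to the time $T_*$ (Proposition \ref{prop:jensen}). Its proof adapts the logarithmic convexity method of Agmon and Nirenberg \cite{AN} so that nothing is lost at quadratic order.

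Section \ref{sec:model} presents the model and the homogenized problem. Section \ref{sec:limit} proves convergence to that problem, and Section \ref{sec:compare} compares it with $(\mathcal P_0)$. Section \ref{sec:discussion} discusses the results. The elementary estimates are collected in two appendices.

\section{The mathematical model}\label{sec:model}

\subsection{The starting point: two populations with diffusion}

Throughout, $\Omega\subset\RR^d$, $d\ge1$, is a bounded Lipschitz domain and $K\in C^2(\overline\Omega)$ is positive. In \cite{ABPV} the wild and infected densities solve
\begin{equation}\label{eq:two}
\begin{cases}
\partial_tn_1-D\Delta n_1=b_1n_1\big(1-\frac{n_1+n_2}{K}\big)\big(1-s_h\frac{n_2}{n_1+n_2}\big)-d_1n_1,\\[3pt]
\partial_tn_2-D\Delta n_2=b_2n_2\big(1-\frac{n_1+n_2}{K}\big)-d_2n_2+u(t,x),
\end{cases}
\end{equation}
with Neumann conditions and initial state $(K(1-d_1/b_1),0)$. Here $b_i\ge d_i>0$ are birth and death rates, and $s_h$ is the level of cytoplasmic incompatibility. The cost is $\frac12\int_\Omega\big(n_1(T)^2+(K(1-d_2/b_2)-n_2(T))_+^2\big)$. We set
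\[
r=\frac{b_2}{b_1},\qquad s=s_h,\qquad \rho=\frac{d_1}{d_2},\qquad \theta=\frac{1-r\rho}{s},
\]
and always assume, as in \cite{ABPV}, that $r,s,\rho\in(0,1]$ and $0<\theta<1$.

\subsection{The equation for the proportion}

For high fertility, \eqref{eq:two} is replaced in \cite{ABPV} by
\begin{equation}\label{eq:one}
\partial_tp-D\mathcal Lp=f(p)+\frac{u(t,x)}Kg(p)-D\frac{\Delta K}K\psi(p),\qquad \mathcal Lp=\frac{\operatorname{div}(K^2\nabla p)}{K^2},
\end{equation}
with Neumann conditions, $p(0)=0$, and the cost in \eqref{PD}. See also \cite{LVZ} for the reduction without control. With $Z(p)=(1-p)(1-sp)+rp$, the nonlinearities are
\[
f(p)=d_2s\frac{p(1-p)(p-\theta)}{Z(p)},\qquad g(p)=\frac{(1-p)(1-sp)}{Z(p)} .
\]
Of $\psi$ we only use that it is smooth and that $\psi(0)=\psi(1)=0$. The function $G(p)=\int_0^p1/g$ is a convex bijection from $[0,1)$ onto $[0,\infty)$, with $G'\ge1$. A single release $u(x)$ at time $0$ leads to
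\begin{equation}\label{eq:p}
\partial_tp-D\mathcal Lp=f(p)-D\frac{\Delta K}K\psi(p),\qquad D\,\partial_\nu p=0,\qquad p(0)=G^{-1}(u/K).
\end{equation}
This is the state equation of \eqref{PD}. Its solutions take values in $[0,1]$.

For $D>0$, Problem \eqref{PD} has a solution, as in the homogeneous case \cite{DHPV}. Indeed, the admissible initial data form a closed bounded convex subset of $L^2(\Omega)$, and $p(0)\mapsto p(T)$ is weak-to-strong continuous by parabolic compactness. We write $u_D$ for any solution. For $D=0$,
\[
J_0(u)=\int_\Omega K^2j(u/K),\qquad j(m)=(1-q(T))^2,\quad\text{where } q'=f(q),\ q(0)=G^{-1}(m).
\]
The function $j$ is smooth and decreases from $1$ to $0$.

\subsection{The homogenized problem}

A function on $\RR^d$ is called periodic if it is $\ell\ZZ^d$-periodic for some $\ell>0$, and $\av\cdot$ denotes its mean. For a bounded periodic $v\ge0$, let $P_v$ solve
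\begin{equation}\label{eq:cell}
\partial_tP=\Delta P+f(P)\quad\text{in }\RR^d,\qquad P(0)=G^{-1}(v),
\end{equation}
and put $E(v)=\av{(1-P_v(T))^2}$. For $m,N\ge0$ define
\[
h(m,N)=\inf\{E(v):\ v\text{ periodic},\ 0\le v\le N,\ \av v\le m\}.
\]
This is the lowest mean cost attainable in a homogeneous habitat with $m$ mosquitoes per unit of carrying capacity. The homogenized problem is
\begin{equation}\label{Phom}\tag{$\mathcal P_{\rm hom}$}
\boxed{\ \Vh=\inf_{u\in\U}\Jh(u),\qquad \Jh(u)=\int_\Omega K^2\,h\Big(\frac uK,\frac MK\Big)\,dx.\ }
\end{equation}

\section{Analysis of the limit problem}\label{sec:limit}

We take $D\le1$ and set $L=\max_{[0,1]}|f'|$. The letter $c$ denotes constants that may depend on all the data except $D$.

\subsection{Preliminaries}

Over a fixed time, a release is felt only at distances of order $\sqrt D$.

\begin{lemma}\label{lem:local}
\textup{(i)} Let $D>0$ and let $Q\subset\Omega$ be a cube of side $\ell\in[\sqrt D,1]$. Let $p$ solve \eqref{eq:p}, and let $P$ solve $\partial_tP=D\Delta P+f(P)$ in $\RR^d$, with $0\le P\le1$. If $p(0)=P(0)$ on $Q$, then
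\[
\int_Q|p(T)-P(T)|\le c\,|Q|\sqrt D/\ell .
\]
The same holds, for any such cube of $\RR^d$, if $p$ solves the same equation as $P$.

\textup{(ii)} We have $|J_D(u)-J_D(u')|\le c\|u-u'\|_{L^1}$, and $J_D(u)\to J_0(u)$ as $D\to0$ for every $u\in\U$.
\end{lemma}

\begin{proof}
Duhamel's formula gives $|\nabla P|\le c/\sqrt{Dt}$, so that $D|\mathcal LP-\Delta P|\le c\sqrt{D/t}$. By Kato's inequality, $z=|p-P|$ satisfies
\[
\partial_tz-D\mathcal Lz\le Lz+c\sqrt{D/t}
\]
in the sense of distributions. Take a cutoff $\chi\in C_c^\infty(Q)$, equal to $1$ at distance more than $\sqrt D/4$ from $\partial Q$, with $|\nabla^k\chi|\le cD^{-k/2}$ for $k=1,2$. Testing with $K^2\chi$ and using $z\le1$ gives
\[
\frac d{dt}\int K^2\chi z\le L\int K^2\chi z+c\sqrt D\,\ell^{d-1}+c\sqrt{D/t}\,\ell^d .
\]
Since $|Q\cap\{\chi\ne1\}|\le c\sqrt D\ell^{d-1}$, Gronwall's lemma proves the estimate. The last assertion of (i) is the case $K=1$ of this computation.

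For two solutions of \eqref{eq:p}, Kato's inequality tested with $K^2$ on all of $\Omega$ gives the Lipschitz bound in (ii). If $u/K$ is constant on each cube of a grid of mesh $\ell$, then (i), with $P$ independent of $x$, gives $\limsup_{D\to0}|J_D(u)-J_0(u)|\le c\ell$. Here we use that the cubes meeting $\partial\Omega$ have total measure at most $c\ell$. The convergence follows by approximation in $L^1$.
\end{proof}

\begin{lemma}\label{lem:h}
The function $h$ is Lipschitz, nonincreasing in each variable, and convex in $m$. Moreover
\[
e^{-2LT}(1-G^{-1}(m))^2\le h(m,N)\le j(\min(m,N)).
\]
\end{lemma}

\begin{proof}
Monotonicity is clear. If $v$ and $v'$ have the same period, then
\begin{equation}\label{eq:lip}
|E(v)-E(v')|\le2e^{LT}\av{|G^{-1}(v)-G^{-1}(v')|}\le2e^{LT}\av{|v-v'|}.
\end{equation}
Taking $v'=(m'/m)v$ for $m'<m$, and $v'=\min(v,N')$ for $N'<N$, shows that $h$ is Lipschitz. Constant functions give the upper bound. The lower bound follows from $\frac d{dt}\av{1-P}\ge-L\av{1-P}$ and Jensen's inequality, since $G^{-1}$ is concave.

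Let $v_1,v_2$ be admissible for $(m_1,N)$ and $(m_2,N)$. Consider the $2\ZZ^d$-periodic function equal to $v_1(x/\sqrt D)$ on half of the unit cubes of $[0,2)^d$, and to $v_2(x/\sqrt D)$ on the others. Write it as $v^D(x/\sqrt D)$. As $D\to0$ we have $\av{v^D}\to(\av{v_1}+\av{v_2})/2$. By Lemma \ref{lem:local} with $\ell=1$, also $E(v^D)\to(E(v_1)+E(v_2))/2$. As $h$ is continuous, it is midpoint convex, and hence convex, in $m$.
\end{proof}

\subsection{Convergence of the optimal releases}

\begin{theorem}\label{th:limit}
For every $T>0$, Problem \eqref{Phom} has a solution, and
\[
|V_D-\Vh|\le c\,D^{1/4}\qquad(0<D\le1).
\]
Every weak-$*$ limit point of $u_D$ as $D\to0$ solves \eqref{Phom}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:h}, $\Jh$ is convex and continuous on $\U\subset L^1(\Omega)$. It is therefore weakly lower semicontinuous, and attains its minimum.

Put $\ell=D^{1/4}$. Let $Q_i$ be the cubes of the grid $\ell\ZZ^d$ contained in $\Omega$, and let $K_i=\sup_{Q_i}K$. The rest of $\Omega$ has measure at most $c\ell$. Let $\Pi u$ equal the mean of $u$ on each $Q_i$, and $0$ elsewhere. Then $\Pi$ maps $\U$ into itself.

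\emph{Lower bound.} Given $u\in\U$, write the periodic extension of $(u/K)|_{Q_i}$ as $v_i(x/\sqrt D)$. Lemma \ref{lem:local} gives
\begin{equation}\label{eq:split}
\Big|J_D(u)-\sum_iK_i^2|Q_i|E(v_i)\Big|\le c\ell .
\end{equation}
On $Q_i$ we have $|\av{v_i}-\Pi u/K|\le c\ell$ and $\sup v_i\le M/K+c\ell$. Since $h$ is Lipschitz,
\begin{equation}\label{eq:lower}
J_D(u)\ge\Jh(\Pi u)-c\ell\ge\Vh-c\ell .
\end{equation}

\emph{Upper bound.} Let $u$ solve \eqref{Phom}, and put $m_i=\Pi u|_{Q_i}/K_i$. Choose $v_i$ admissible for $(m_i,M/K_i)$, with $E(v_i)\le h(m_i,M/K_i)+\ell$. By Jensen's inequality,
\begin{equation}\label{eq:means}
\sum_iK_i^2|Q_i|E(v_i)\le\Vh+c\ell,\qquad \sum_iK_i|Q_i|\av{v_i}\le C .
\end{equation}
The period of $v_i$ may be large, so we must choose which part of $v_i$ to use. For $\xi\in\RR^d$ let
\[
F_i(\xi)=\int_{Q_i}\Big(K_i^2\big(1-P_{v_i}(T,\xi+x/\sqrt D)\big)^2,\ K_iv_i(\xi+x/\sqrt D)\Big)\,dx\ \in\RR^2 .
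\]
The two sums in \eqref{eq:means} are the components of $\sum_i\av{F_i}$, and $\av{F_i}$ lies in the convex hull of the range of $F_i$. The Shapley--Folkman lemma \cite{Starr} states that a point of $\sum_i\operatorname{conv}S_i\subset\RR^2$ is a sum of points of the $\operatorname{conv}S_i$, all but at most two of which lie in the $S_i$. As $|F_i|\le c\ell^d$, there are $\xi_i$ with $|\sum_iF_i(\xi_i)-\sum_i\av{F_i}|\le c\ell$.

Let $\tilde u=K(x)v_i(\xi_i+x/\sqrt D)$ on $Q_i$, and $\tilde u=0$ elsewhere. Then $0\le\tilde u\le M$ and $\int\tilde u\le C+c\ell$. By Lemma \ref{lem:local}(i), $J_D(\tilde u)\le\Vh+c\ell$. Multiplying $\tilde u$ by $C/(C+c\ell)$ makes it admissible and changes its cost by $O(\ell)$. Thus $V_D\le\Vh+c\ell$.

\emph{Limit points.} Testing against continuous functions shows that $\Pi u_D-u_D\to0$ weakly-$*$. By \eqref{eq:lower} and the upper bound, $\Jh(\Pi u_D)\to\Vh$. Lower semicontinuity concludes the proof.
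\end{proof}

The proof also applies to the problems called $(\mathcal P_{2,\rm diff})$ and $(\mathcal P_{1,\rm diff})$ in \cite{ABPV}.

\begin{corollary}\label{cor:full}
Consider \eqref{eq:two} or \eqref{eq:one}, with its cost and the constraints $0\le u(t,x)\le M$, $\iint u\le C$. Let $\tilde h(m,N)$ be the infimum of the mean cost for the same model in $\RR^d$ with $D=K=1$, over spatially periodic controls $0\le v\le N$ with $\langle\int_0^Tv\,dt\rangle\le m$. Then the optimal value differs by at most $cD^{1/4}$ from
\[
\min\Big\{\int_\Omega K^2\,\tilde h(U/K,M/K):\ 0\le U\le MT,\ \int_\Omega U\le C\Big\}.
\]
For optimal controls, every weak-$*$ limit point of $\int_0^Tu\,dt$ attains this minimum.
\end{corollary}

\begin{proof}
For \eqref{eq:two}, the maximum principle gives $0\le n_i\le\max K+MT$. Set $z=(n_1,n_2)/K$ for \eqref{eq:two}, and $z=p$ for \eqref{eq:one}. In both cases $z$ is bounded, starts from a constant, and solves $\partial_tz-D\mathcal Lz=F(z,u/K)+O(D)$ in $\Omega$. The cost is $\int K^2\Phi(z(T))$. The functions $F$ and $\Phi$ do not depend on $x$ and are Lipschitz on the relevant bounded sets.

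Kato's inequality, summed over the components, gives Lemma \ref{lem:local}(i) for controls that agree on $(0,T)\times Q$. It also shows that the costs are Lipschitz in the control for the $L^1$ norm. These are the only properties of the equation used to prove that $h$ is convex and locally Lipschitz, and to prove Theorem \ref{th:limit}. Those proofs apply with $\int_0^Tv\,dt$ and $\int_0^Tu\,dt$ in place of $v$ and $u$ in the mass constraints.
\end{proof}

\subsection{Optimality conditions}

A practical conclusion of \cite{ABPV}, for $D=0$ and $T\le T_0$, is that more mosquitoes should be released where $K$ is larger. When $M$ is large, this rule holds for the true limit at every horizon.

\begin{theorem}\label{th:structure}
Let $T>0$. There is $\lambda\ge0$ such that $u\in\U$ solves \eqref{Phom} if and only if $\lambda(\int u-C)=0$ and, for a.e.\ $x$,
\begin{equation}\label{eq:opt}
\frac{u(x)}{K(x)}\ \text{ minimizes }\ m\mapsto h\Big(m,\frac M{K(x)}\Big)+\frac\lambda{K(x)}m\ \text{ on }\Big[0,\frac M{K(x)}\Big].
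\end{equation}
There is $M_0$, depending on the other data, such that the following holds for $M\ge M_0$. For every solution $u$, and for $x,x'$ outside a null set,
\[
K(x)<K(x')\quad\Longrightarrow\quad u(x)/K(x)\le u(x')/K(x').
\]
If in addition the level sets of $K$ are null, the solution is unique and the whole family $u_D$ converges weakly-$*$ to it.
\end{theorem}

\begin{proof}
The problem is convex, and $u=0$ satisfies the mass constraint strictly. The Kuhn--Tucker theorem provides $\lambda$, and the Lagrangian is minimized pointwise. This gives \eqref{eq:opt}.

Put $m_1=C/\int K$ and $h_1=e^{-2LT}(1-G^{-1}(m_1))^2$. Choose $N_1$ with $j(N_1)\le h_1/2$, and assume $M\ge N_1\max K$. A solution satisfies $u/K\le m_1$ on a set of positive measure. Comparing there with $m=N_1$ in \eqref{eq:opt} gives $h_1\le h_1/2+\lambda N_1/K(x)$. Therefore, everywhere in $\Omega$,
\[
\frac\lambda K\ge\Lambda_1:=\frac{h_1\min K}{2N_1\max K}.
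\]
Choose $N_2\ge N_1$ with $2e^{LT}(G^{-1})'(N_2)\le\Lambda_1$. By \eqref{eq:lip}, truncating $v$ at $N_2$ does not increase $E(v)+\Lambda\av v$ when $\Lambda\ge\Lambda_1$. Hence
\[
\min_{0\le m\le N}\big(h(m,N)+\Lambda m\big)=\inf_{0\le v\le N}\big(E(v)+\Lambda\av v\big)
\]
does not depend on $N\ge N_2$.

Let $M\ge M_0:=N_2\max K$ and $h_\infty=\inf_Nh(\cdot,N)$. Then $u(x)/K(x)$ minimizes $h_\infty(m)+\Lambda m$ over $m\ge0$, with $\Lambda=\lambda/K(x)$. Minimizers $m,m'$ for two slopes $\Lambda,\Lambda'$ satisfy $(\Lambda-\Lambda')(m-m')\le0$. This proves the monotonicity. It also shows that the minimizer is unique for all but countably many $\Lambda$, which gives the last statement.
\end{proof}

\section{Comparison with the problem without mobility}\label{sec:compare}

Lemma \ref{lem:h} gives $\Vh\le V_0$. We now examine when equality holds.

\subsection{The critical horizon}

Set $\mu=-f'(0)=d_2(1-r\rho)$ and $\beta=f''(0)/2=d_2r(1+\rho(s-r))$. Note that $0<\mu<2\beta/r$. For $0<\sigma<2\beta/r$, the function
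\[
\Psi(\sigma,T)=\frac{r+e^{-\sigma T}}2-\beta\int_0^Te^{-\sigma t}\,dt
\]
decreases in $T$ and vanishes at
\[
\mathcal T(\sigma)=\frac1\sigma\ln\frac{2\beta+\sigma}{2\beta-r\sigma}=\int_{-r}^1\frac{dz}{2\beta+\sigma z}.
\]
The threshold of \cite{ABPV} is $T_0=\mathcal T(\mu)$. We will see that a perturbation of wave number $k$ replaces $\mu$ by $\mu+2k^2$. This leads us to define
\begin{equation}\label{eq:Tstar}
\boxed{\ T_*=\min_{\mu\le\sigma<2\beta/r}\mathcal T(\sigma).\ }
\end{equation}
The function $\mathcal T$ is strictly convex and tends to infinity at $2\beta/r$. So the minimum is attained at a single point $\sigma_*$, and $T_*<T_0$ if and only if $\mathcal T'(\mu)<0$.

Our hypothesis describes a strain with strong incompatibility and mild fitness costs:
\begin{equation}\label{W}\tag{$\mathcal W$}
\min(r,s,\rho)\ge\tfrac9{10}\qquad\text{and}\qquad f'''(0)\le\tfrac35f''(0).
\end{equation}
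The next lemma is proved in Appendix \ref{app:f}.

\begin{lemma}\label{lem:param}
The second condition in \eqref{W} follows from the first if $s\le r$ or $\rho=1$. For the parameters of \cite[Table 1]{ABPV}, namely $r=s=\rho=0.9$ and $d_2=0.3$, \eqref{W} holds and $T_*=T_0\approx3.51$. If \eqref{W} holds and $\rho=1$, then $T_*<T_0$.
\end{lemma}

\subsection{Study of the cell cost}

We compare a periodic solution $P=P_v$ with a uniform one. Fix $a\in[0,1)$ and $m=G(a)$. Let $q'=f(q)$ with $q(0)=a$, and set
\[
\delta(t)=\exp\int_0^tf'(q),\qquad w=P-q,\qquad y=w/\sqrt\delta,\qquad H(t)=\av{y(t)^2}.
\]
We write $f[\cdot,\cdot]$ and $f[\cdot,\cdot,\cdot]$ for divided differences. Thus $f(p)=f(q)+f'(q)(p-q)+f[p,q,q](p-q)^2$, and second divided differences are averages of $f''/2$.

\begin{lemma}\label{lem:identity}
We have $E(v)-j(m)-j'(m)(\av v-m)=2(1-q(T))\delta(T)\,R$, where
\[
R=\frac{\av{G[P(0),a,a]\,w(0)^2}}{G'(a)}+\frac{H(T)}{2(1-q(T))}-\int_0^T\av{f[P,q,q]\,y^2}dt .
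\]
\end{lemma}

\begin{proof}
Combine the four identities
\begin{gather*}
E(v)=j(m)-2(1-q(T))\av{w(T)}+\delta(T)H(T),\qquad \frac d{dt}\frac{\av w}\delta=\av{f[P,q,q]y^2},\\
v-m=G'(a)w(0)+G[P(0),a,a]w(0)^2,\qquad j'(m)=-\frac{2(1-q(T))\delta(T)}{G'(a)}.\qedhere
\end{gather*}
\end{proof}

Oscillations are thus penalized at the times $0$ and $T$, and may be rewarded in between. To prove $R\ge0$ we must bound $H(t)$ by its two endpoint values.

\begin{proposition}\label{prop:jensen}
Assume \eqref{W} and $0<T\le T_*$. For every $a\in[0,1)$ and every bounded periodic $v\ge0$,
\[
R\ge\tfrac1{125}\av{|P(0)-a|^3}.
\]
\end{proposition}

\begin{proof}
Rescaling time and space, we assume $\beta=1$. By approximation we assume that $v$ is smooth. Write $\sigma=\sigma_*$ and
\[
\varphi(z)=\int_0^1(1-t)e^{zt}\,dt=\frac{e^z-1-z}{z^2},\qquad A_0=T\varphi(-\sigma T),\qquad A_1=T\varphi(\sigma T),\qquad \nu=(A_1-\tfrac12)_+ .
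\]
We use the bounds of Lemma \ref{lem:f}. In particular $\mu\le\sigma\le0.212$, $T\le1.004$ and $-\mu q\le q'\le0.36\,q$.

\emph{Step 1: the role of $T_*$.} Both $A_0$ and $A_1$ increase with $T$, and
\[
\Psi(\sigma,T)=\big(\tfrac r2-A_0\big)+e^{-\sigma T}\big(\tfrac12-A_1\big),\qquad \partial_\sigma\Psi(\sigma,T)=Te^{-\sigma T}\big(A_1-\tfrac12\big).
\]
At $T=T_*$ we have $\Psi=0$, and $\partial_\sigma\Psi$ has the sign of $\mathcal T'(\sigma_*)$. So at that time $A_0\le r/2$ and $A_1\ge1/2$, with equalities if $\sigma>\mu$. It follows that for all $T\le T_*$,
\begin{equation}\label{eq:nu}
A_1-\nu\le\tfrac12,\qquad A_0+\nu e^{-\mu T}\le\tfrac r2 .
\end{equation}
Indeed, if $\nu=0$ we use the monotonicity of $A_0$. If $\nu>0$, then $\sigma=\mu$ and we use $\Psi(\mu,T)\ge0$. By Lemma \ref{lem:f}(d), $\nu\le0.023$.

\emph{Step 2: convexity in time.} The function $Y=e^{\sigma t/2}y$ solves $\partial_tY=\Delta Y+\omega Y$, where $\omega=f[P,q]+\frac12(\sigma-f'(q))$. Differentiating $\av{Y^2}'=-2\av{|\nabla Y|^2}+2\av{\omega Y^2}$ gives
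\[
\av{Y^2}''=4\av{(\partial_tY)^2}+2\av{Y^2\partial_t\omega}.
\]
Let $k_1=f[P,P,q]$, $k_2=f[P,q,q]$ and $k_3=f''(q)/2$. Then
\[
\partial_t\omega=k_1\partial_tw+(k_1+k_2-k_3)f(q),\qquad Y\partial_tw=w\,\partial_tY-\tfrac12(\sigma-f'(q))wY .
\]
Since $4(\partial_tY)^2+2k_1wY\partial_tY\ge-k_1^2w^2Y^2/4$, we obtain $\av{Y^2}''\ge-2\av{\eta Y^2}$, with
\begin{equation}\label{eq:eta}
\eta=\tfrac18k_1^2w^2+\tfrac12k_1w(\sigma-f'(q))-(k_1+k_2-k_3)f(q).
\end{equation}
This error contains no derivatives of $P$, and it vanishes at $P=q=0$. With the Green function $\Gamma(t,t')=\min(t,t')(T-\max(t,t'))/T$, it follows that
\[
e^{\sigma t}H(t)\le\Big(1-\frac tT\Big)H(0)+\frac tTe^{\sigma T}H(T)+2\int_0^T\Gamma(t,t')e^{\sigma t'}\av{\eta y^2}(t')\,dt'.
\]
Multiply by $e^{-\sigma t}(1+0.77q(t))$ and integrate. We use $q(t)\le ae^{0.36t}$ in the first term and $q(t)\le q(T)e^{\mu(T-t)}$ in the second. Since $0.77\,T\varphi(0.36T)\le0.44$ and $0.77\,T\varphi(0.424T)\le1/2$, we get
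\begin{equation}\label{eq:I}
\int_0^T\av{(1+0.77q-A\eta)y^2}dt\le(A_0+0.44a)H(0)+\big(A_1+\tfrac12q(T)\big)H(T),
\end{equation}
where
\[
A(t)=2\int_0^T\Gamma(t,t')e^{\sigma(t-t')}(1+0.77q(t'))\,dt'.
\]
For $z\ge0$ one has $\int_0^T\Gamma(t,t')e^{z|t-t'|}dt'\le t(T-t)\varphi(zT)$. Also $e^{\sigma(t-t')}q(t')\le q(t)e^{0.424|t-t'|}$. As $\varphi(0.212T)\le0.538$ and $\varphi(0.424T)\le0.5793$,
\begin{equation}\label{eq:A}
0\le A(t)\le\frac{4t(T-t)}{T^2}\,\bar A(q(t)),\qquad \bar A(q):=0.272+0.225q .
\end{equation}

\emph{Step 3: two dissipation inequalities.} Multiplying $\partial_tw=\Delta w+f[P,q]w$ by $w$ gives $H'\le\av{(2f[P,q]-f'(q))y^2}$. With $\tilde\nu(t)=\nu e^{-\mu(T-t)}$, this yields
\begin{equation}\label{eq:II}
-\int_0^T\tilde\nu\av{(2f[P,q]-f'(q)+\mu)y^2}dt\le\nu e^{-\mu T}H(0)-\nu H(T).
\end{equation}
Multiplying by $w_+^2$ instead gives $\av{w_+y^2}'\le\av{(3f[P,q]-f'(q))w_+y^2}$. For $p>q$ we have $f[p,q]=f(p)/p+qf[0,p,q]$. By Lemma \ref{lem:f}, therefore,
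\[
3f[p,q]-f'(q)\le1.08+3.12q+q^2 .
\]
Let $\alpha(t)=0.31(e^{1.08(T-t)}-1)/1.08$, so that $\alpha'+1.08\alpha=-0.31$ and $\alpha(T)=0$. This function is convex and decreasing, with $\alpha(0)\le0.562$ and $\alpha(T/4)\le0.37$. Integrating $(\alpha\av{w_+y^2})'$ gives
\begin{equation}\label{eq:III}
\int_0^T\av{\big(0.31-\alpha(3.12q+q^2)\big)w_+y^2}dt\le0.562\av{w_+(0)^3}.
\end{equation}

\emph{Step 4: conclusion.} We have $\alpha\le0.562-0.192A/\bar A$ on $[0,T]$. For $t\ge T/4$ this follows from $A\le\bar A$. For $t\le T/4$ it follows from $A\le(4t/T)\bar A$ and the convexity of $\alpha$. Lemma \ref{lem:point} therefore applies. It says that $k_2y^2$ is at most the sum of the integrands on the left of \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III}. Adding these three inequalities and using \eqref{eq:nu}, we find
\[
\int_0^T\av{k_2y^2}dt\le\av{\big(\tfrac r2+0.44a+0.562\,w_+(0)\big)w(0)^2}+\frac{1+q(T)}2H(T).
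\]
Now $1+q\le1/(1-q)$ and $w_+\le P$. By Lemma \ref{lem:G}, $G[p,a,a]/G'(a)\ge\frac r2+0.45a+0.57p$. Hence $R\ge0.008\av{(a+P(0))w(0)^2}$. Since $a+P(0)\ge|w(0)|$, the proof is complete.
\end{proof}

\subsection{The case $T\le T_*$}

\begin{theorem}\label{th:short}
Assume \eqref{W} and $0<T\le T_*$. Then, for all $\Omega$, $K$, $C$ and $M$, we have $\Jh=J_0$ on $\U$. Problem $(\mathcal P_0)$ has a unique solution $u^*$, and
\[
|V_D-V_0|\le cD^{1/4},\qquad \|u_D-u^*\|_{L^3(\Omega)}\le cD^{1/12}.
\]
Without \eqref{W}, the same conclusions hold whenever $(e^{3LT}-1)\max_{[0,1]}f''<3Lr$.
\end{theorem}

\begin{proof}
In both cases $R\ge\gamma_0\av{|w(0)|^3}$ for some $\gamma_0>0$. In the first case this is Proposition \ref{prop:jensen}. In the second it follows from $H(t)\le e^{3Lt}H(0)$, from $G[p,a,a]\ge\frac r2G'(a)$ (Lemma \ref{lem:G}) and from $|w|\le1$. By Lemma \ref{lem:identity}, there is then $\gamma>0$ such that
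\begin{equation}\label{eq:tangent}
E(v)\ge j(m)+j'(m)(\av v-m)+\gamma\av{|v-m|^3}
\end{equation}
whenever $m$ and $v$ take values in $[0,M/\min K]$.

Taking $m=\av v$ gives $E(v)\ge j(\av v)$. Since $j$ decreases, $\Jh=J_0$ on $\U$, and Theorem \ref{th:limit} gives a solution $u^*$ and the estimate on $V_D$. Taking $v$ constant in \eqref{eq:tangent}, and using $dJ_0(u^*)\cdot(u-u^*)\ge0$, gives
\[
J_0(u)\ge V_0+\gamma'\|u-u^*\|_{L^3}^3\qquad(u\in\U)
\]
for some $\gamma'>0$. This proves uniqueness. Finally, insert \eqref{eq:tangent} with $m=\av{v_i}$ into \eqref{eq:split}. After reducing $\gamma'$,
\[
J_D(u)\ge J_0(\Pi u)+\gamma'\|u-\Pi u\|_{L^3}^3-c\ell\ge V_0+\tfrac14\gamma'\|u-u^*\|_{L^3}^3-c\ell .
\]
Take $u=u_D$ and recall that $\ell=D^{1/4}$.
\end{proof}

\begin{remark}
For the parameters of \cite[Table 1]{ABPV} and $K\in C^2(\overline\Omega)$, the explicit release of \cite[Section 3.4]{ABPV} is thus the limit of the diffusive optima on its whole range $T\le T_0$, endpoint included. The hypothesis $(\mathcal H)$ of that paper is not used here.
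\end{remark}

\subsection{The case $T>T_*$}

When $T_*<T_0$, the range in Theorem \ref{th:short} cannot be enlarged. The next result does not require \eqref{W}.

\begin{theorem}\label{th:turing}
Let $T_*<T<T_0$ and $K\equiv1$. There are $C,M>0$ such that $\lim_{D\to0}V_D<V_0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:identity} with $a=0$ and a small constant $v$. Since $G''(0)=r$, it gives $j''(0)=4e^{-\mu T}\Psi(\mu,T)$, which is positive because $T<T_0$. Choose $M$ so that $j$ is convex on $[0,M]$.

We have $\sigma_*>\mu$. Define $k>0$ by $\sigma_*=\mu+2k^2$, and take $v=G(a(1+\cos kx_1))$ with $a>0$ small. Linearizing \eqref{eq:cell} at $0$ gives, uniformly on $[0,T]\times\RR^d$,
\[
w=ae^{-(\mu+k^2)t}\cos kx_1+O(a^2),\qquad \delta=e^{-\mu t}+O(a).
\]
Hence $R=\frac12a^2\Psi(\sigma_*,T)+O(a^3)$, which is negative for small $a$ because $T>T_*$. For small $a$ we also have $v\le M$. Lemma \ref{lem:identity} and convexity give
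\[
E(v)<j(m)+j'(m)(\av v-m)\le j(\av v).
\]
Let $C=|\Omega|\av v$. Then $V_0=|\Omega|j(\av v)$ by Jensen's inequality, whereas $\Vh\le|\Omega|E(v)$.
\end{proof}

\begin{remark}
Theorem 3.1 in the arXiv version of \cite{DHPV} states, with no restriction on $T$, that the second differential of the cost is coercive at small uniform releases. The expansion above shows that a restriction is needed. For $T>T_0$ this also follows from $j''(0)<0$, which is contained in \cite[Section 3.3]{ABPV}. We do not use that statement.
\end{remark}

For long horizons the gap between the two problems is of order one. The condition $\int_0^1f>0$ below means that infection fronts advance. It holds under \eqref{W}, since then $\theta\le0.212$ and $0.69\le Z\le1$.

\begin{theorem}\label{th:long}
Assume $\int_0^1f>0$, $M>G(\theta)\max K$ and $C<G(\theta)\int_\Omega K$. Then
\[
\lim_{T\to\infty}\ \lim_{D\to0}V_D=0,\qquad \inf_{T>0}V_0>0 .
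\]
The first limit is still $0$ if the stock $C$ is replaced by $C_1T^{-d}$, for a suitable constant $C_1$. For the fixed stock $C$ and every sufficiently large $T$, no weak-$*$ limit point of $u_D$ solves $(\mathcal P_0)$, and no sequence $u_{D_n}$ with $D_n\to0$ converges in $L^1$.
\end{theorem}

\begin{proof}
Choose $0<\theta_1<\theta<\theta_2<1$ with $C<G(\theta_1)\int K$ and $G(\theta_2)\max K\le M$.

\emph{The homogenized value.} We use the classical spreading result of Aronson and Weinberger \cite{AW}. Since $\int_0^1f>0$, there are $R_0,c_0>0$ such that the solution of $\partial_tP=\Delta P+f(P)$ with datum $\theta_2\mathbf 1_{B_{R_0}}$ satisfies $\min_{|x|\le c_0t}P(t,x)\to1$ as $t\to\infty$. Let $v$ equal $G(\theta_2)$ on the balls of radius $R_0$ centred on $(2c_0T/\sqrt d)\ZZ^d$, and $0$ elsewhere. Every point is within $c_0T$ of a centre, so $E(v)\to0$ by comparison. Also $\av v=O(T^{-d})$. The release $u=\av vK$ satisfies $u\le M$, uses a stock $O(T^{-d})$, and has $\Jh(u)\le E(v)\int K^2$. This proves the assertions on the first limit.

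\emph{The value without mobility.} For $u\in\U$ let $\Sigma=\{u\le G(\theta_1)K\}$. Then
\[
\int_\Sigma K\ge\gamma_1:=\int_\Omega K-\frac C{G(\theta_1)}>0 .
\]
On $\Sigma$ the proportion stays below $\theta_1$. Hence $V_0\ge(1-\theta_1)^2\gamma_1\min K$.

\emph{Weak limits.} Let $u$ solve $(\mathcal P_0)$. We claim that $u=0$ a.e.\ on $\Sigma$ if $T$ is large. Suppose that $C'=\int_\Sigma u>0$. Choose $\Sigma'\subset\Sigma$ with $G(\theta_2)\int_{\Sigma'}K=C'$, and replace $u$ on $\Sigma$ by $G(\theta_2)K\mathbf 1_{\Sigma'}$. The new release is admissible. We compare the gains $\int_\Sigma K^2(1-j(u/K))$. There is $\gamma_2>0$ with $f(p)\le-\gamma_2p$ on $[0,\theta_1]$, so the old gain is at most $2e^{-\gamma_2T}C'\max K$. The new gain is at least $\theta_2C'\min K/G(\theta_2)$. For large $T$, independently of $u$, this contradicts optimality.

Since $h(0,N)=1$, the claim gives $\Jh(u)\ge\gamma_1\min K$, which exceeds $\Vh$ for large $T$. By Theorem \ref{th:limit}, $u$ is not a limit point of $u_D$.

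\emph{Strong limits.} If $u_{D_n}\to u$ in $L^1$, Lemma \ref{lem:local}(ii) gives $\Vh=J_0(u)\ge V_0$. This is false for large $T$.
\end{proof}

\section{Discussion}\label{sec:discussion}

When mobility is low, planning a release splits into two problems. On the scale of the habitat, one allocates the stock by solving the convex problem \eqref{Phom}, which involves a single multiplier. On the scale of dispersal, one arranges the local share according to the cell problem.

Under \eqref{W} and for $T\le T_*$, the best local arrangement is uniform, and neglecting mobility is justified. For long horizons and a scarce stock, under the assumptions of Theorem \ref{th:long}, it is not justified however small $D$ is. The diffusion-free optimum then abandons part of the habitat, whereas small separated releases can cover almost all of it.

Two questions remain open. First, \eqref{W} is only a sufficient condition, and we do not know the full set of parameters for which Theorem \ref{th:short} holds up to $T_*$. Second, at intermediate horizons, such as the value $T=25$ simulated in \cite{ABPV}, Theorem \ref{th:limit} identifies the limit, but we do not decide whether $\Vh=V_0$.

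\appendix

\section{Estimates on the nonlinearities}\label{app:f}

\begin{lemma}\label{lem:G}
For $a,p\in[0,1)$ we have $G[p,a,a]\ge\frac r2G'(a)$. If $r,s\ge0.9$, then
\[
G[p,a,a]\ge\big(\tfrac r2+0.45a+0.57p\big)G'(a).
\]
\end{lemma}

\begin{proof}
Let $S_n=1+s+\dots+s^{n-1}$. Then $G'(a)=1+r\sum_{n\ge1}S_na^n$. The series of $G[p,a,a]$ has nonnegative coefficients. Keeping the terms of degree at most one in $p$,
\[
G[p,a,a]\ge r\sum_{n\ge0}\Big(\frac{n+1}{n+2}S_{n+1}+p\,\frac{n+1}{n+3}S_{n+2}\Big)a^n .
\]
We compare coefficients. The first assertion is immediate. For the second, the terms $pa^n$ require $r(1+s)/3\ge0.57$, $S_3/2\ge0.57$, and $\frac{n+1}{n+3}S_{n+2}\ge0.57S_n$ for $n\ge2$. All of these hold. The constant terms agree. The term $a$ requires $\frac23r(1+s)\ge\frac12r^2+0.45$, which also holds.

For $a^n$ with $n\ge2$, note that $\frac12S_n+0.45S_{n-1}\le0.95S_{n+1}-1.4s^n$. It therefore suffices that
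\[
\Big(\frac1{n+2}-\frac1{20}\Big)S_{n+1}\le1.4\cdot0.9^n .
\]
This is clear for $n\ge18$. For smaller $n$ the left side is at most $0.95-n/20$. The sequence $1.4\cdot0.9^n+n/20$ is smallest at $n=10$, where it exceeds $0.98$.
\end{proof}

\begin{lemma}\label{lem:f}
Assume \eqref{W}, and choose the time unit so that $\beta=1$. For $p\in[0,1]$:
\begin{itemize}
\item[(a)] $-\frac94\le\frac12f''(p)\le1+\frac35p-\frac94p^2\le1.04$, and $\frac12f''(p)\ge1-3p$ if $p\le\frac13$;
\item[(b)] $-p^2\le f'(p)+\mu\le2.08p$;
\item[(c)] $-\mu p\le f(p)\le0.36p$, \ $f(p)\le1.47p^2(1-p)\le0.22$, \ and $3f(p)+\mu p\le1.08p$;
\item[(d)] $\theta\le0.212$, \ $\mu\le\sigma_*\le0.212$, \ $T_*\le1.004$, \ and $T_*\varphi(\sigma_*T_*)\le0.523$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\kappa=1+s-r$, $\tau=s/(1+\rho(s-r))$ and $\zeta=s+(1-r)(1-\rho)$. Then $Z=1-\kappa p+sp^2$, and differentiation gives
\begin{equation}\label{eq:f2}
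\frac{f''}{f''(0)}=\frac{\mathcal N}{Z^3},\qquad \mathcal N=1-\tau\big(3\rho p+3(1-\rho)p^2-\zeta p^3\big),\qquad \frac{f'''(0)}{f''(0)}=3(\kappa-\rho\tau).
\end{equation}
The first condition in \eqref{W} gives $\theta\le19/90$, $0.9\le\tau\le1$, $0.9\le\zeta\le1.01$, $s\le\kappa\le1.1$, and
\[
0.6975\le1-1.1p+p^2\le Z\le1-0.9p(1-p).
\]
The second condition reads $\kappa-\rho\tau\le1/5$.

(a) We have $\mathcal N\ge1-3p+0.9p^3$, which gives the bound for $p\le1/3$. The function $1-3p+0.9p^3+\frac94(1-1.1p+p^2)^3$ is convex on $[0,1]$. At $p=3/4$ its value exceeds $0.03$ and its derivative has modulus less than $0.02$. It is therefore positive, and so $\mathcal N\ge-\frac94Z^3$.

For the upper bound, first let $p\ge1/2$. We have $\mathcal N\le1-2.43p-0.27p^2+0.909p^3$. This polynomial is negative on $[1/2,1]$ and is at most $1+0.6p-2.25p^2$. Since $Z\le1$, the bound follows. Now let $p\le1/2$. Writing $Z^3=1-3(1-Z)+(1-Z)^2(2+Z)$, we get
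\[
\mathcal N-Z^3\le0.6p-sp^2(3-p)-2p^2(1-p)^2\le p\,\big(0.6-(4.7-4.9p+2p^2)p\big).
\]
The right side is at most $p(0.6-2.25p)Z^3$. To see this, use $Z^3\le1$ if $0.6\le2.25p$, and $Z^3\ge1-3.3p$ otherwise.

(b) The upper bound follows from (a). For the lower bound, write $f=d_2\big(r(\rho+(1-\rho)p)\,p/Z-p\big)$. Since $(p/Z)'=(1-sp^2)/Z^2\ge1-sp^2$, we get $f'\ge-\mu-d_2rs\rho p^2=-\mu-\rho\tau p^2$.

(c) By (a), $f$ is convex on $[0,\theta]$, so $f\ge-\mu p$. The normalization gives $d_2s=1/(1+\theta(r-s))\le1/(1-\theta/10)$. The upper bounds follow from this, from $Z\ge0.6975$, and from
\[
\frac{f(p)}p\le\frac{0.36(1-\theta)^2}{1-\theta/10},\qquad \mu\le\frac\theta{1-\theta/10}.
\]

(d) We have $1/\mu=s/(1-r\rho)+r-s\ge0.9/(1-r\rho)$. Thus
\begin{equation}\label{eq:mu}
\mu\le\frac{1-r\rho}{0.9}\le\frac19+(1-r)\le\frac{19}{90}.
\end{equation}
The derivative $\mathcal T'(\sigma)=-\int_{-r}^1z(2+\sigma z)^{-2}dz$ increases with $r$. For $r=0.9$ and $\sigma=19/90$,
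\begin{equation}\label{eq:Tprime}
\sigma^2\mathcal T'(\sigma)=\frac{200}{181}-\frac{180}{199}-\ln\frac{1990}{1629}>0.2004-0.2002>0 .
\end{equation}
Hence $\sigma_*\le19/90$. Next,
\[
T_*\le\mathcal T(\mu)\le\int_{-1}^1\frac{dz}{2+\mu z}-\frac{1-r}2\le1.004-\frac{1-r}2 .
\]
If $\sigma_*>\mu$, then $\partial_\sigma\Psi(\sigma_*,T_*)=0$, which means $T_*\varphi(\sigma_*T_*)=1/2$. If $\sigma_*=\mu$, we use \eqref{eq:mu} and $2\varphi(z)\le1+0.36z$ on $[0,0.22]$ to get
\[
2T_*\varphi(\mu T_*)\le\Big(1.004-\frac{1-r}2\Big)\big(1.0402+0.362(1-r)\big)\le1.045 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:param}]
We use \eqref{eq:f2}. If $s\le r$, then $\kappa-\rho\tau\le1-0.81$. If $\rho=1$, then $\kappa-\tau=(\kappa^2-s)/\kappa\le(\kappa^2-s^2)/\kappa\le2(1-r)\le1/5$. This proves the first assertion.

Take $\beta=1$. If $r=s=\rho=0.9$, then $\mu=19/90$, and \eqref{eq:Tprime} gives $T_*=T_0$. If $\rho=1$, then $r<1$ because $\theta>0$, and $\mu\le(1-r)/0.9\le1/9$ by \eqref{eq:mu}. For $|z|\le1$ we then have $|(1+\mu z/2)^{-2}-1|\le1.19\mu|z|$. Therefore
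\[
-4\mathcal T'(\mu)\ge\frac{1-r^2}2-\frac23\cdot1.19\,\mu\ge(1-r)(0.95-0.89)>0 .\qedhere
\]
\end{proof}

\section{The pointwise inequality}

\begin{lemma}\label{lem:point}
Assume \eqref{W} and $\beta=1$. Let $p,q\in[0,1]$ and $w=p-q$. Define $k_1,k_2,k_3$ and $\eta$ as in \eqref{eq:eta}, with $P=p$ and $\sigma=\sigma_*$. Let $\bar A=0.272+0.225q$, and suppose that
\[
0\le A\le\bar A,\qquad 0\le\alpha\le0.562-0.192A/\bar A,\qquad 0\le\tilde\nu\le0.023 .
\]
Then
\[
X:=k_2-1+A\eta+\tilde\nu\big(2f[p,q]-f'(q)+\mu\big)+\alpha(3.12q+q^2)w_+\le0.31w_++0.77q .
\]
\end{lemma}

\begin{proof}
Put $B=p^2+2pq+3q^2=w^2+4wq+6q^2$. Integrating Lemma \ref{lem:f}(a) gives
\begin{equation}\label{eq:k2}
k_2-1\le\tfrac15(w+3q)-\tfrac38B .
\end{equation}
The factor of $\tilde\nu$ equals $f'(q)+\mu+2k_2w$, and also $2(f[p,q]+\mu)-(f'(q)+\mu)$. By Lemma \ref{lem:f}(a,b), the term in $\tilde\nu$ is therefore at most
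\begin{equation}\label{eq:nuterm}
0.048(w+q)\quad\text{if }w\ge0,\qquad 0.048(w+2q)+0.023q^2\quad\text{if }w<0 .
\end{equation}
The quantity $X$ is affine in $(A,\alpha)$ and nondecreasing in $\alpha$. So it suffices to treat $(A,\alpha)=(0,0.562)$ and $(A,\alpha)=(\bar A,0.37)$.

For the first pair, \eqref{eq:k2} and \eqref{eq:nuterm} give $X\le0.696q$ if $w<0$. If $w\ge0$ they give
\[
X\le0.248w+0.648q-(0.375w^2-0.254wq+1.688q^2)\le0.248w+0.648q .
\]

Now let $(A,\alpha)=(\bar A,0.37)$. Write $k_2-1+\bar A\eta=X_1+\bar AX_2$, where
\[
X_1=k_2-1-\bar A(k_1+k_2-k_3)f(q),\qquad X_2=\tfrac18k_1^2w^2+\tfrac12k_1w(\sigma-f'(q)).
\]
We claim that
\begin{equation}\label{eq:X1}
X_1\le\frac{w+3q}5-\frac B3+\varepsilon(q),\qquad
\varepsilon(q)=\begin{cases}2.29\,\bar Af(q)&\text{if }f(q)\ge0,\\ 0.063q+0.26q^2&\text{if }f(q)<0.\end{cases}
\end{equation}
If $f(q)\ge0$, write $X_1=(1-\bar Af(q))(k_2-1)+\bar Af(q)(k_3-1-k_1)$, and use \eqref{eq:k2}, $\bar Af(q)\le0.11$ and $k_3-1-k_1\le2.29$. If $f(q)<0$, then $q\le0.212$, $|f(q)|\le0.212q$ and $k_1+k_2-k_3\le1.08+3q$. This proves \eqref{eq:X1}.

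The term $X_2$ is convex in $k_1\in[-2.25,1.04]$, so we may bound it at these two endpoints. We also have $-2.08q\le\sigma-f'(q)\le0.424+q^2$.

\emph{Case $w\ge0$.} The endpoint bounds are $0.633w^2+2.34wq$ and $0.136w^2+0.221w+0.52wq^2$. As $w+q\le1$, both are at most $0.221w+0.412w^2+2.12wq$. Multiplying by $\bar A$ and using $w\le1-q$ gives
\[
\bar AX_2\le0.061w+0.113w^2+0.72wq+0.385q^2 .
\]
From $f(q)\le1.04q^2$ and $f(q)\le0.36q$ we get $\varepsilon(q)\le0.063q+0.834q^2$. The term in $\alpha$ is at most $1.155wq+0.37q^2$. Adding these bounds,
\[
X\le0.309w+0.711q-(0.22w^2-0.542wq+0.41q^2).
\]
The quadratic form in parentheses is nonnegative, which settles this case.

\emph{Case $w<0$.} The endpoint bounds are $0.633w^2+0.477|w|+1.125|w|q^2$ and $0.136w^2+1.082|w|q$. The first is the larger. Since $0.477\bar A\le0.248$, the term $0.477\bar A|w|$ is absorbed by the terms $w/5$ and $0.048w$ in \eqref{eq:X1} and \eqref{eq:nuterm}. Using $|w|\le q$ and $B\ge3q^2$, we obtain
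\[
X\le0.696q-0.977q^2+\bar Aq^2(0.633+1.125q)+\varepsilon(q).
\]
If $f(q)<0$, then $q\le0.212$ and $\bar A(0.633+1.125q)\le0.28$, so $X\le0.759q$. If $f(q)\ge0$, then $\varepsilon(q)\le3.37\bar Aq^2(1-q)$ by Lemma \ref{lem:f}(c). Hence
\[
X\le q\,\big(0.696+0.112q+0.291q^2-0.505q^3\big).
\]
The maximum of the cubic on $[0,1]$, attained near $q=0.525$, is less than $0.763$.
\end{proof}

\end{document}
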